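\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,mathrsfs,shuffle,enumitem,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\WG}{\mathbf{WG}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\tr}{\operatorname{tr}}
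\newcommand{\re}{\operatorname{Re}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\sm}{\mathsf m}

\title{Geometric and Weakly Geometric Volterra Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine which weakly geometric Volterra signatures can be approximated by smooth paths, for the singular kernel $(t-s)^{-\gamma}$ and every H\"older exponent $\alpha>\gamma$. In classical rough path theory such an approximation always exists. In the Volterra setting this fails as soon as $2\alpha-\gamma\le1$. The limits of smooth paths are parametrized, at every roughness, by a path of finite fractional energy and one measure with values in an explicit cone. In particular, none lies above Brownian motion. We then prove that every weakly geometric Volterra signature is a limit of smooth paths renormalized by finitely many constants. Constants of even order suffice, and every even order can be needed. For the components that appear in the rooted-tree expansion of Volterra equations, a single constant suffices. To formulate these results, we give a rough path meaning to Chen's identity for this signature and prove the corresponding extension theorems.
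\end{abstract}

\maketitle

\section{Introduction}

Systems that react strongly to their recent past, such as rough volatility models \cite{GJR}, are often described by a Volterra equation with a singular kernel,
\begin{equation}\label{eq:volterra}
Y_t=y+\sum_{i=1}^d\int_0^tk(t-r)V_i(Y_r)\,dX^i_r,\qquad k(t)=t^{-\gamma}1_{\{t>0\}},\quad 0<\gamma<1 .
\end{equation}
A pathwise theory for irregular signals $X$ was developed by Harang, Tindel and Wang \cite{HT,HTW} and by Bruned and Katsetsiadis \cite{BK}. The iterated integrals of the linear equation form the Volterra signature of \cite{HHPT}, which has no shuffle identity. Ali, Feng and Tindel \cite{AFT} and Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite{CHPP} restored this identity by passing to a larger family, which goes back to \cite{FZ}. Their \emph{geometric Volterra signature} has the components
\begin{equation}\label{eq:gvsig}
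\int_{s<r_1<\dots<r_n<t}\ \prod_{v=1}^nk(r_{p(v)}-r_v)\,dX^{w_1}_{r_1}\cdots dX^{w_n}_{r_n},\qquad v<p(v)\le n+1,\quad r_{n+1}=\tau .
\end{equation}

For an $\alpha$-H\"older signal, a \emph{weakly geometric} Volterra signature is defined in \cite{AFT} by three axioms: an analytic bound, the shuffle identity and Chen's identity. In the classical theory the analogous axioms are justified by a theorem of Friz and Victoir \cite{FV}: every weakly geometric rough path is a limit of smooth paths, up to an arbitrarily small loss of H\"older exponent. Approximation by smooth paths is left open in \cite[Section 4]{AFT}. The existence and continuous extension of rough lifts are assumed in \cite[Section 5]{AFT}, and a pathwise construction is proposed as a problem in \cite[Remark 2.32]{CHPP}.

A component of degree two shows that a singular kernel changes the picture. Extend a smooth path on $[0,1]$ by constants. Since $k(r'-r)=\iint_{s<r,\,t>r'}k''(t-s)\,ds\,dt$ for $r<r'$, Fubini's theorem gives
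\begin{equation}\label{eq:energy}
\sum_{i=1}^d\iint_{r<r'}k(r'-r)\,dX^i_r\,dX^i_{r'}=\frac{\gamma(1+\gamma)}4\,\cE(X;\RR),\qquad
\cE(X;I):=\iint_{I^2}\frac{|X_t-X_s|^2}{|t-s|^{2+\gamma}}\,ds\,dt .
\end{equation}
Limits of smooth paths therefore satisfy inequalities that the axioms do not see. We find all constraints on such limits, and we show that subtracting constants removes all of them. The results are the following.

\begin{itemize}[leftmargin=2em]
\item \emph{Rough paths and extension.} The convolution product in Chen's identity is defined in \cite{AFT} only for paths of bounded variation. We state the three axioms for distributions, so that they make sense for every $\alpha>\gamma$. We prove that finitely many levels determine the rest continuously, and that every path with H\"older exponent above $\alpha$ has a lift (Theorem~\ref{thm:ext}).
\item \emph{The geometric Volterra signatures.} The limits of smooth paths correspond bijectively to pairs $(X,M)$, where $M$ is a measure with values in an explicit cone of matrices and $\cE(X;I)+\tr M(I)\lesssim|I|^{2\alpha-\gamma}$ (Theorem~\ref{thm:geo}). They carry no information beyond level two, however small $\alpha-\gamma$ is.
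\item \emph{A Friz--Victoir theorem with renormalization.} Every weakly geometric Volterra signature is a limit of signatures of smooth paths renormalized by constants (Theorem~\ref{thm:main}). In this sense the three axioms are complete.
\item \emph{The number of constants.} The full signature can require constants of every even order (Proposition~\ref{prop:even}). For the rooted-tree components, which are the ones that appear in the expansion of \eqref{eq:volterra}, one constant of It\^o type is enough at every roughness (Theorem~\ref{thm:one}).
\end{itemize}

Density of canonical lifts is a recognized question for regularity structures as well, see \cite[Remark 8.30]{Hairer}. Smooth models are dense after a small loss of regularity \cite{ST,BH}, but a smooth model contains an independent function for each tree of negative degree. Here all such functions must be produced from one path. The support theorems of Chouk and Friz \cite{CF} and of Hairer and Sch\"onbauer \cite{HS} use oscillations to shift renormalization constants. The latter paper also notes that a quadratic term can be shifted in one direction only, and it uses modulated oscillations. These theorems describe the support of a given random model, whereas we approximate every element of the rough path space. The need to renormalize \eqref{eq:volterra} for Brownian signals is known from \cite{BFGMS}.

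Several of our tools are borrowed. Our form of Chen's identity is the causal factorization of Epstein and Glaser \cite{EG}, and extension by scaling degree follows \cite{BF}. The lifts $\cR(a)$ below are modelled on translated and smooth rough paths \cite{BCFP,BFPP}, and lifts are compared through H\"older functions as in \cite{LV,TZ}. Resonant oscillating controls go back to Sussmann and Liu, see \cite{Liu}. The measure $M$ is a defect measure in the sense of Tartar and G\'erard \cite{Tartar,Gerard}.

\section{Preliminaries}

We collect here the algebraic notation and one lemma on distributions. Throughout, $k$ is the kernel in \eqref{eq:volterra} and $\beta:=1-\gamma$. Paths are continuous on $[0,1]$, start at $0$, and are extended to $\RR$ by constants. Each letter $i$ of the alphabet $\cA=\{1,\dots,d\}$ has a \emph{weight} $\alpha_i\in(\gamma,1]$. The case of interest is that of equal weights $\alpha<1$, and we then put $\rho:=\alpha-\gamma$. Unequal weights are needed in the proofs.

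\subsection{Ordered forests and the shuffle algebra}

\begin{defn}[Ordered forest]
An \emph{ordered forest} $F$ consists of a finite, nonempty, totally ordered set $V$, a decoration $w:V\to\cA$, and a partially defined parent map $p$ with $p(v)>v$. Vertices without a parent are \emph{roots}. We write $n(F)$, $e(F)$ and $m(F)=n(F)-e(F)$ for the numbers of vertices, edges and roots, and we set
\[
|F|:=\sum_{v}\alpha_{w(v)}-\gamma e(F)=\sum_v(\alpha_{w(v)}-\gamma)+\gamma m(F),
\]
\[
k_F(r):=1_{\{r_u<r_v\text{ whenever }u<v\}}\prod_{v\text{ not a root}}k(r_{p(v)}-r_v),\qquad r\in\RR^V .
\]
\end{defn}

These are decorated heap-ordered forests \cite{FU}. In the language of \cite{AFT}, the total order is the ladder differential tree, and the kernel tree is obtained by joining the roots to a dummy root. For $S\subset V$, the induced ordered forest is $F|S$. The \emph{content} of $F$ is the multiset of its letters, and $F$ is \emph{even} if each letter occurs an even number of times. We write $[ij]$ for the forest with two vertices in which a child with letter $i$ has a parent with letter $j$.

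For $F$ and $G$ on disjoint vertex sets, $\Sh(F,G)$ is the set of ordered forests obtained by giving their disjoint union a total order that extends both orders. The product $F\shuffle G:=\sum_{H\in\Sh(F,G)}H$ on the span $\cL$ of isomorphism classes is the Volterra shuffle product of \cite{AFT,CHPP}.

The set $\cN:=\{F:|F|\le1\}$ is finite. Let $\fg$ be the space of linear forms on $\cL$ that vanish on all products $F\shuffle G$ and on all forests outside $\cN$. It is graded by content and number of edges. We denote by $\fg_n$, $\fg_{n,e}$ and $\fg^{\rm ev}$ the parts supported on forests with $n$ vertices, with $n$ vertices and $e$ edges, and on even forests. Note that $\fg_1=\RR^d$.

\subsection{Distributions near the diagonal}

Let $\one=(1,\dots,1)\in\RR^n$, $\Delta=\RR\one$ and $|r|_\Delta=(\sum_{u<v}(r_u-r_v)^2)^{1/2}$. For an open interval $I$ and $\phi\in C_c^\infty(I^n)$, put
\[
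\|\phi\|_I:=\max_{|\mu|\le n}|I|^{|\mu|}\|\partial^\mu\phi\|_\infty,\qquad \phi^\Delta(t):=\phi(t\one).
\]
For a distribution $D$, let $\|D\|_{\theta,J}$ be the best constant $C$ in
\[
|D(\phi)|\le C|I|^\theta\|\phi\|_I,\qquad I\subset J,\quad |I|\le3,\quad \phi\in C_c^\infty(I^n),
\]
and let $\|D\|_\theta:=\|D\|_{\theta,\RR}$. If $D$ is supported in $[0,1]^n$, the restriction $|I|\le3$ affects only the constant. We call $\phi$ \emph{off-diagonal on $I$} if $|r|_\Delta\ge\kappa|I|$ on its support, where $\kappa=\kappa(n)>0$ is fixed small enough for the decompositions below. Using only such test functions gives a seminorm $[D]_\theta$. For a distribution $u$ on $\RR$ we write $u\,\delta$ for $\phi\mapsto u(\phi^\Delta)$. H\"older seminorms on unbounded intervals refer to increments of length at most one.

Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi_j(r):=\chi(2^j|r|_\Delta)$ and $\psi_j:=\chi_j-\chi_{j+1}$.

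\begin{lem}[Extension of distributions]\label{lem:diag}
Let $\theta>0$, and assume $\theta\ne1$ in {\rm(i)} and {\rm(ii)}.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2.2em]
\item Let $D$ be supported on $\Delta$, with $\|D\|_\theta<\infty$. If $\theta>1$, then $D=0$. If $\theta<1$, then $D=\dot A\,\delta$ for a function $A$, and $\|\dot A\,\delta\|_{\theta,J}$ is comparable to the $\theta$-H\"older seminorm of $A$ on $J$, uniformly in $J$.
\item A distribution $D$ on $\RR^n\setminus\Delta$ with $[D]_\theta<\infty$ has an extension $ED$ to $\RR^n$ with $\|ED\|_\theta\lesssim[D]_\theta$. The map $E$ is linear, commutes with translations along $\Delta$, and depends on $\theta$ only through the sign of $\theta-1$.
\item Let $t\in\RR$, and write $J_-=J\cap(-\infty,t)$ and $J_+=J\cap(t,\infty)$. A distribution $D$ on $\RR^n\setminus\{t\one\}$ for which $[D]_\theta$, $\|D\|_{\theta,(-\infty,t)}$ and $\|D\|_{\theta,(t,\infty)}$ are finite has exactly one extension with $\|D\|_\theta<\infty$. For every $J$ it satisfies
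\[
\|D\|_{\theta,J}\lesssim[D]_\theta+\|D\|_{\theta,J_-}+\|D\|_{\theta,J_+}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\|\phi\|_I\le1$, $j\ge1$ and $2^{-j}\le|I|$. A partition of unity in $r_1$ splits $\phi\chi_j$ and $\phi\psi_j$ into $O(2^j|I|)$ \emph{pieces}. Each is supported in a cube $J^n$ with $J\subset I$ and $|J|\le5\cdot2^{-j}$, and these intervals have bounded overlap. The pieces have $J$-norm $O(1)$, and $O(2^{-j}/|I|)$ if $\phi^\Delta=0$. The pieces of $\phi\psi_j$ are off-diagonal.

(i) We have $D(\phi)=D(\phi\chi_j)=O(2^{j(1-\theta)})$, and this improves to $O(2^{-j\theta})$ if $\phi^\Delta=0$. Hence $D=0$ if $\theta>1$, and $D=u\,\delta$ in any case. The distribution $u$ is $O(\lambda^\theta)$ on bump functions of height one and width $\lambda$. For $\theta<1$ this is the usual description of the derivative of a $\theta$-H\"older function: $A_t-A_s$ is obtained by summing $u$ over a dyadic partition of unity of $(s,t)$. The converse bound follows by integration by parts.

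(ii) For $\theta>1$ put $ED:=\lim_j(1-\chi_j)D$. The bound follows from $|D(\phi\psi_j)|\lesssim[D]_\theta|I|2^{j(1-\theta)}$. For $\theta<1$, let $\eta_j$ be a standard mollifier supported in $[-2^{-j},2^{-j}]$ and put
\[
ED(\phi):=D\big((1-\chi_1)\phi\big)+\sum_{j\ge1}D\Big(\psi_j\cdot\big(\phi-(\eta_j*\phi^\Delta)(r_1)\big)\Big).
\]
If $2^{-j}\le|I|$, the $j$-th test function splits into $O(2^j|I|)$ off-diagonal pieces of norm $O(2^{-j}/|I|)$, so it contributes $O(2^{-j\theta}[D]_\theta)$. If $2^{-j}>|I|$, then $\psi_j\phi=0$ except for boundedly many $j$, and $\psi_j\cdot(\eta_j*\phi^\Delta)(r_1)$ is a single piece of norm $O(2^j|I|)$. Both ranges sum to $O(|I|^\theta[D]_\theta)$. The first term vanishes unless $|I|\gtrsim1$.

(iii) Let $t\in I$. Decompose $\phi$ along the annuli $|r-t\one|\asymp2^{-j}\lesssim|I|$. Each term is the sum of an off-diagonal function and of two functions on whose supports all coordinates lie on one side of $t$, at distance $\asymp2^{-j}$ from it. The resulting series is dominated by $\sum_{2^{-j}\lesssim|I|}2^{-j\theta}$, which gives the extension and its bound. Any extension with finite seminorm equals this series, because its value on the remainder is $O(2^{-j\theta})$.
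\end{proof}

\section{Weakly geometric Volterra rough paths}

In this section we state the three axioms in a form that makes sense for rough signals. The idea is to replace the kernels involving $\tau$, and the indicator of $[s,t]$, by a test function.

\subsection{Definition and examples}

For $\emptyset\ne S\subsetneq V$, let $U_S:=\{r\in\RR^V:r_u<r_v\text{ for all }u\in S,\ v\notin S\}$. These open sets cover $\RR^V\setminus\Delta$.

\begin{defn}[Weakly geometric Volterra rough path]\label{def:wg}
A \emph{weakly geometric Volterra rough path}, or simply a \emph{rough path}, is a family of distributions $\bX_F$ on $\RR^V$, indexed by ordered forests and compatible with isomorphisms, with the following properties.
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{Analytic bound.} $\|\bX_F\|_{|F|}<\infty$.
\item \textbf{Shuffle identity.} $\bX_F\otimes\bX_G=\sum_{H\in\Sh(F,G)}\bX_H$.
\item \textbf{Chen's identity.} If $S$ is an initial segment of $V$, then
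\[
\bX_F=\prod_{v\in S,\ p(v)\in S^c}k(r_{p(v)}-r_v)\;\bX_{F|S}\otimes\bX_{F|S^c}\qquad\text{on }U_S .
\]
For all other $S$, $\bX_F=0$ on $U_S$.
\end{enumerate}
We denote by $\WG^\alpha$ the set of rough paths with $\bX_F$ supported in $[0,1]^V$ for every $F$. A sequence $\bX^l$ is \emph{bounded} if $\sup_l\|\bX^l_F\|_{|F|}<\infty$ for every $F$. It \emph{converges} to $\bX$ if $\|\bX^l_F-\bX_F\|_\theta\to0$ for every $F$ and every $0<\theta<|F|$.
\end{defn}

The kernels in (3) are smooth on $U_S$, so the product is classical. The loss of exponent in the notion of convergence is the same as in \cite{FV}. The components with one vertex are the derivatives of a H\"older path $X$, and we say that $\bX$ \emph{lies above} $X$.

\begin{defn}[Canonical and renormalized lifts]
For a bounded measurable $a:\RR\to\fg$, put
\begin{equation}\label{eq:R}
\cR(a)_F(\phi):=\sum_{B_1<\dots<B_q}\int_{s_1<\dots<s_q}\phi(r)\prod_{j=1}^qa_{s_j}(F|B_j)\ \sideset{}{'}\prod_vk(r_{p(v)}-r_v)\,ds .
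\end{equation}
The sum is over the partitions of $V$ into intervals, $r_v=s_j$ for $v\in B_j$, and $\prod'$ runs over the edges that join different blocks. For a Lipschitz path $X$ and a constant $c\in\fg$, the \emph{canonical lift} is $\cR(\dot X)$ and the \emph{renormalized lift} is $\cR(X,c):=\cR(\dot X+c1_{[0,1]})$.
\end{defn}

The canonical lift is the function $k_F(r)\prod_v\dot X^{w(v)}_{r_v}$. Functions $a$ given on $[0,1]$ are always extended by zero.

From now on we write $\theta(F):=|F|-\sigma n(F)$, where $\sigma>0$ is so small that $2\sigma<\min_i(\alpha_i-\gamma)$ and that $\theta(F)>1$ for $F\notin\cN$. Then $0<\theta(F)<1$ for $F\in\cN$. Put
\[
\varrho_n(\bX,\bY):=\max_{n(F)\le n}\|\bX_F-\bY_F\|_{\theta(F)},\qquad\varrho_0:=0 .
\]
Convergence means convergence in $\varrho_n$ for all $n$ and all small $\sigma$.

\begin{lem}\label{lem:R}
The family $\cR(a)$ is a rough path. For $\phi\in C_c^\infty(I^n)$,
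\begin{equation}\label{eq:Rbound}
|\cR(a)_F(\phi)|\lesssim\|\phi\|_\infty|I|^{\theta(F)}\sum_{B_1<\dots<B_q}\prod_{j=1}^q|I|^{1-\theta(F|B_j)}\sup_t|a_t(F|B_j)| .
\end{equation}
If $f$ is bounded with values in $\fg_n$, then
\begin{equation}\label{eq:add}
\cR(a+f)_F=\cR(a)_F+f(F)\,\delta\qquad\text{for }n(F)\le n .
\end{equation}
\end{lem}

\begin{proof}
At most $m(F|B_j)$ edges leave $B_j$, and each contributes at most $k(s_{j+1}-s_j)$. Only blocks in $\cN$ matter, and they satisfy $\gamma m(F|B_j)<1$. So the integrals converge, and scaling gives \eqref{eq:Rbound}. The same bound with $\sigma=0$ gives (1).

On $U_S$, only partitions for which $S$ is a union of initial blocks contribute, which gives (3). Now sum \eqref{eq:R} over $\Sh(F,G)$. If a block contains vertices of both $F$ and $G$, the sum over its internal orders evaluates $a$ on a shuffle product and vanishes. The remaining terms decompose a product of two simplices into simplices, which gives (2). The identity \eqref{eq:add} is immediate.
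\end{proof}

\subsection{Comparison of two rough paths}

Let $N_G(I):=\sup|\bX_G(\phi)|/\|\phi\|_I$. On the support of a function $\phi$ that is off-diagonal on $I$, some gap between consecutive coordinates is $\gtrsim|I|$. A partition of unity and Chen's identity therefore give
\begin{equation}\label{eq:off}
|\bX_F(\phi)|\lesssim\|\phi\|_I\sum_S|I|^{-\gamma c(S)}N_{F|S}(I)\,N_{F|S^c}(I),
\end{equation}
where $S$ runs over the proper initial segments and $c(S)$ edges leave $S$. Since $\theta(F)=\theta(F|S)+\theta(F|S^c)-\gamma c(S)$, the lower levels control $[\bX_F]_{\theta(F)}$, and likewise $[\bX_F]_{|F|}$. In the same way,
\begin{equation}\label{eq:offdiff}
[\bX_F-\bY_F]_{\theta(F)}\le C\varrho_{n-1}(\bX,\bY),\qquad n=n(F).
\end{equation}
Here and in the next lemma, $C$ depends on $\bX$ and $\bY$ only through a bound for their seminorms $\|\cdot\|_{\theta(G)}$ with $n(G)<n$.

\begin{lem}[Comparison]\label{lem:comp}
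Let $\bX,\bY$ be rough paths with $\varrho_{n-1}(\bX,\bY)\le\eta$. There is a continuous $A:\RR\to\fg_n$ such that
\[
\|\bX_F-\bY_F-\dot A(F)\,\delta\|_{\theta(F)}\le C\eta\qquad\text{for }n(F)=n .
\]
If $\bX$ and $\bY$ are invariant under translation by $L\one$, then $\dot A$ is $L$-periodic. If $\bX,\bY\in\WG^\alpha$ and $\eta>0$, then $\dot A$ can be taken to be a step function supported in $[0,1]$.
\end{lem}

\begin{proof}
Put $D_F=\bX_F-\bY_F$. By \eqref{eq:offdiff} and Lemma~\ref{lem:diag}, $\|ED_F\|_{\theta(F)}\le C\eta$ and $D_F-ED_F=\dot A(F)\,\delta$, with $A(F)=0$ for $F\notin\cN$. The sum of the $D_H$ over $\Sh(G,G')$ is $\bX_G\otimes\bX_{G'}-\bY_G\otimes\bY_{G'}$, whose seminorm is at most $C\eta$. So $A(G\shuffle G')$ has H\"older seminorm at most $C\eta$. Applying a fixed graded projection onto $\fg_n$ thus changes $A$ by at most $C\eta$. Periodicity is preserved because $E$ commutes with translations.

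In the last case, $D_F$ vanishes on $(-\infty,0)^n$ and on $(1,\infty)^n$. The H\"older seminorm of $A(F)$ on both half-lines is then at most $C\eta$, and we may make $A$ constant there. Since $A$ does not depend on $\sigma$, each $A(F)$ is H\"older of some order above $\theta(F)$. Its piecewise linear interpolations therefore converge to it in the $\theta(F)$-H\"older seminorm.
\end{proof}

\begin{lem}[Compactness]\label{lem:compact}
Every bounded sequence in $\WG^\alpha$ has a convergent subsequence.
\end{lem}

\begin{proof}
Pass to a subsequence along which every component converges as a distribution. The limit $\bX$ belongs to $\WG^\alpha$. Suppose that $\varrho_{n-1}(\bX^l,\bX)\to0$ for all small $\sigma$. Lemma~\ref{lem:comp}, used with $\sigma/2$, gives $\bX^l_F-\bX_F=\dot A^l(F)\,\delta+o(1)$ at level $n$, with $\dot A^l$ supported in $[0,1]$. The functions $A^l(F)$ are bounded in the H\"older seminorm that belongs to $\sigma/2$, and $\dot A^l\to0$ as distributions. By the Arzel\`a--Ascoli theorem and interpolation, they tend to zero in the seminorm that belongs to $\sigma$.
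\end{proof}

\begin{lem}[Lipschitz letters]\label{lem:lip}
Suppose that $\varrho_{n-1}(\cR(a^l),\cR(a))\to0$. Adjoin letters of weight one to $\cA$, and let $b$ be a fixed bounded function with values in the span of the new letters. Then $\|\cR(a^l+b)_F-\cR(a+b)_F\|_{\theta(F)}\to0$ for every $F$ with $n(F)\le n$ that contains a new letter.
\end{lem}

\begin{proof}
The difference vanishes if $n(F)=1$. A larger forest with a new letter has $\theta(F)>1$. So the claim follows from Lemma~\ref{lem:comp} by induction on $n(F)$.
\end{proof}

\subsection{Extension and the signature}

In this subsection all weights equal $\alpha<1$. We first prove the analogues of the theorems of Lyons \cite{Lyons} and of Lyons and Victoir \cite{LV}.

\begin{thm}[Extension theorems]\label{thm:ext}
Let $N=\lfloor\beta/\rho\rfloor$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2.2em]
\item A family $(\bX_F)_{n(F)\le N}$ that is supported in the unit cubes and satisfies {\rm(1)--(3)} extends uniquely to an element of $\WG^\alpha$. Each component of the extension is a locally Lipschitz function of the family, for the seminorms in {\rm(1)}.
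\item Above every path with H\"older exponent greater than $\alpha$ lies an element of $\WG^\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $n(F)>N$, so that $|F|\ge n(F)\rho+\gamma>1$. Suppose that the lower levels are constructed, and define $\bX_F$ on each $U_S$ by (3). If $U_S$ meets $U_{S'}$, then one set contains the other, say $S\subsetneq S'$. On the intersection, either both definitions vanish or both give the threefold product over $S$, $S'\setminus S$ and $V\setminus S'$. This defines $\bX_F$ off $\Delta$, and \eqref{eq:off} and Lemma~\ref{lem:diag}(ii) extend it with the bound (1).

On each $U_S$, both sides of the shuffle identity factorize, and they agree by the shuffle identity at lower levels. So they agree everywhere by Lemma~\ref{lem:diag}(i), which also gives uniqueness. All the bounds are multilinear, which gives the Lipschitz property.

(ii) Work with a weight $\alpha'$ strictly between $\alpha$ and the exponent of the path, and with $\sigma<\alpha'-\alpha$. We construct functions $a^l$ level by level so that $\sum_l\varrho_n(\cR(a^{l+1}),\cR(a^l))<\infty$. At level one, take the derivatives of rapidly converging piecewise linear interpolations. Given the lower levels, put $\eta_l=\varrho_{n-1}(\cR(a^{l+1}),\cR(a^l))+2^{-l}$. By Lemma~\ref{lem:comp} and \eqref{eq:add}, we can choose level $n$ of $a^1,a^2,\dots$ successively so that $\varrho_n(\cR(a^{l+1}),\cR(a^l))\le C\eta_l$. The limit is the required lift.
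\end{proof}

Next, we recover the components used in \cite{AFT}. By a weakly geometric Volterra signature we mean a family obtained in this way.

\begin{prop}[The signature of a rough path]\label{prop:sig}
Every $\bX\in\WG^\alpha$ defines numbers $\langle\bX^\tau_{st},F\rangle$, for $0\le s<t<\tau\le1$, which equal \eqref{eq:gvsig} for canonical lifts. They are multiplicative for $\shuffle$ and satisfy
\begin{equation}\label{eq:AFT}
|\langle\bX^\tau_{st},F\rangle|\le C_F\big((\tau-t)^{-\gamma}(t-s)^{n\rho+\gamma}\wedge(\tau-s)^{n\rho}\big),\qquad n=n(F),
\end{equation}
uniformly on bounded sets. They determine $\bX$. Convergence in $\WG^\alpha$ implies convergence in the norms given by \eqref{eq:AFT} with any smaller $\rho>0$.
\end{prop}

\begin{proof}
We first stop $\bX$ at $t$. By induction on $n$, define the stopped component by (3) off $\Delta$, as $\bX_F$ on $(-\infty,t)^n$, and as $0$ on $(t,\infty)^n$. These definitions agree on overlaps, and Lemma~\ref{lem:diag}(iii) extends them across $t\one$. The shuffle identity holds off this point, hence everywhere by uniqueness. The same construction at $s$ gives a rough path $\bX^{[s,t]}$ supported in the cubes $[s,t]^n$. By uniqueness, $\cR(a)^{[s,t]}=\cR(a1_{[s,t]})$. We put
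\[
\langle\bX^\tau_{st},F\rangle:=\bX^{[s,t]}_F\Big(\prod_{v\text{ root}}k(\tau-r_v)\Big).
\]
Multiplicativity follows from (2).

If $\tau-t\ge t-s$, then (1) gives the bound $(t-s)^{n\rho+m\gamma}(\tau-t)^{-m\gamma}$ with $m=m(F)\ge1$, which implies \eqref{eq:AFT}. Otherwise we need the bound $(t-s)^{n\rho}$. Cutting $k(\tau-\cdot)$ off between $t$ and $\tau$ gives a smooth function $K$ with $|K^{(q)}(r)|\lesssim|r-t|^{-\gamma-q}$. We claim that
\[
\Big|\bX^{[s,t]}_F\Big(\phi\prod_{v\text{ root}}K(r_v)\Big)\Big|\lesssim|I|^{n\rho}\|\phi\|_I\qquad\text{if }t\in I .
\]
Decompose $\phi$ as in the proof of Lemma~\ref{lem:diag}(iii), and put $\lambda=2^{-j}$. If all coordinates are at distance $\asymp\lambda$ from $t$, the term is $O(\lambda^{|F|-m\gamma})=O(\lambda^{n\rho})$. To the off-diagonal term we apply Chen's identity across a gap of size $\gtrsim\lambda$. In view of the support, the coordinates in $S$ are then at distance $\gtrsim\lambda$ from $t$. Each root of $F|S$ carries one kernel of size $\lambda^{-\gamma}$, so the first factor contributes $\lambda^{|S|\rho}$. The second contributes $\lambda^{|S^c|\rho}$ by induction. Summing over $j$ proves the claim. The same estimates applied to differences give continuity.

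Finally, suppose that two rough paths agree below level $n$ and differ by $\dot A\,\delta$ at $F$. Their signatures then differ by $\int_s^tk(\tau-r)^{m}\,dA_r$, which vanishes identically only if $A$ is constant.
\end{proof}

\begin{rem}[Other kernels]
Let $g$ be smooth and nowhere zero. Multiplying $\bX_F$ by $\prod_vg(r_{p(v)},r_v)$ identifies the rough paths for $k$ with those for $g(t,s)k(t-s)$, and it preserves canonical lifts. Our results therefore transfer to such kernels, for example to $\ee^{-\lambda(t-s)}(t-s)^{-\gamma}$. A counterterm $c(F)$ becomes $c(F)g(t,t)^{e(F)}$.
\end{rem}

\section{Geometric Volterra rough paths}

In this section all weights equal $\alpha<1$. We call $\bX\in\WG^\alpha$ \emph{geometric} if it is a limit of canonical lifts of smooth paths. With $\cE$ as in \eqref{eq:energy}, put
\[
\Lambda(X)^2:=\sup_I\frac{\cE(X;I)}{|I|^{2\alpha-\gamma}},\qquad
\cK:=\big\{\re(\ee^{-\ii\pi\beta/2}\Theta):\Theta\in\mathbb C^{d\times d}\text{ Hermitian},\ \Theta\ge0\big\}.
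\]
A real matrix with symmetric part $M^{\rm s}$ and antisymmetric part $M^{\rm a}$ lies in $\cK$ if and only if $M^{\rm s}+\ii\tan(\pi\gamma/2)M^{\rm a}\ge0$. So $\cK$ is a closed, convex, pointed cone with $\Id$ in its interior. By Plancherel's theorem, $\cE(X;\RR)^{1/2}$ is equivalent to the norm of $\dot X$ in $H^{-\beta/2}(\RR)$.

We begin with level two. Define a matrix of distributions by
\[
Q(X,Y)_{ij}(\phi):=\iint\phi(s,t)k(t-s)\,dX^i_s\,dY^j_t .
\]

\begin{lem}\label{lem:Q}
The form $Q$ extends continuously to paths of finite energy, with
\[
|Q(X,Y)(\phi)|\lesssim\|\phi\|_I\,\cE(X;I)^{1/2}\cE(Y;I)^{1/2},\qquad\lim_{j\to\infty}\chi_jQ(X,Y)=0 .
\]
For real $f\in C_c^\infty(\RR)$ we have $Q(X,X)(f\otimes f)\in\cK$. If $f=1$ on $I$, the trace of this matrix is at least $\frac{\gamma(1+\gamma)}4\cE(X;I)$.
\end{lem}

\begin{proof}
By scaling, take $I=(0,1)$. Subtract their means from $X|_I$ and $Y|_I$, and extend them to $H^{(1+\gamma)/2}(\RR)$ by reflection and a cutoff. The derivatives $u,v$ of the extensions have $H^{-\beta/2}$-norms $\lesssim\cE(X;I)^{1/2}$ and $\lesssim\cE(Y;I)^{1/2}$. The Fourier transform of $k(t)\chi(2^j|t|)$ is $O((2^j+|\xi|)^{-\beta})$. Hence, for $j\ge-1$,
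\[
|Q(X,Y)(\phi\chi_j)|\lesssim\iiint|\hat\phi(x,y)|\,(2^j+|\xi|)^{-\beta}\,|\hat u(\xi-x)|\,|\hat v(\xi+y)|\,d\xi\,dx\,dy .
\]
The integral in $\xi$ is $\lesssim(1+|x|+|y|)^\beta\|u\|_{H^{-\beta/2}}\|v\|_{H^{-\beta/2}}$. Since $\beta<1$, we have $\iint|\hat\phi|(1+|x|+|y|)^\beta\lesssim\|\phi\|_{H^2}$. The case $j=-1$ gives the bound, and dominated convergence gives the limit.

Since $\hat k(\xi)=\Gamma(\beta)(\ii\xi)^{-\beta}$, we have
\begin{equation}\label{eq:fourier}
Q(X,X)(f\otimes f)=\frac{\Gamma(\beta)}\pi\re\Big(\ee^{-\ii\pi\beta/2}\int_0^\infty\xi^{-\beta}\,\widehat{f\dot X}(\xi)\,\widehat{f\dot X}(\xi)^*\,d\xi\Big)\in\cK .
\end{equation}
The last claim is \eqref{eq:energy} applied to the path $\int f\,dX$.
\end{proof}

The next lemma shows that the energy controls all higher levels, with a gain.

\begin{lem}[Energy estimate]\label{lem:energy}
Let $\bX$ be the canonical lift of a Lipschitz path $X$. Let $n=n(F)\ge2$, and put $\epsilon_F:=|F|-(2\alpha-\gamma)=(n-2)\rho+(m(F)-1)\gamma$. Then
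\begin{equation}\label{eq:en1}
|\bX_F(\phi)|\lesssim\Lambda(X)^{n-2}|I|^{\epsilon_F}\cE(X;I)\|\phi\|_I,\qquad
|\bX_F(\phi\chi_j)|\lesssim\Lambda(X)^{n-2}2^{-j\epsilon_F}\cE(X;I)\|\phi\|_I,
\end{equation}
where the second bound is asserted for $\epsilon_F>0$. A sequence of canonical lifts is bounded if and only if $\Lambda$ is bounded along it.
\end{lem}

\begin{proof}
Let $\bar X$ be the mean of $X$ on $I$. Then $\|X-\bar X\|_{L^2(I)}^2\le|I|^{1+\gamma}\cE(X;I)$, and integration by parts gives
\begin{equation}\label{eq:en0}
\Big|\int\phi\,dX\Big|\lesssim|I|^{\gamma/2}\cE(X;I)^{1/2}\|\phi\|_I .
\end{equation}
We argue by induction on $n$. By \eqref{eq:en0} and the induction hypothesis, every smaller forest $G$ satisfies $N_G(J)\lesssim\Lambda(X)^{n(G)}|J|^{|G|}$.

If $\epsilon_F=0$, then $F$ is a single edge and Lemma~\ref{lem:Q} applies. Let $\epsilon_F>0$. For off-diagonal test functions, the first bound in \eqref{eq:en1} follows from \eqref{eq:off}. Indeed, if $n=2$ we use \eqref{eq:en0} twice. If $n\ge3$, we use \eqref{eq:en1} for a factor with at least two vertices and the bound on $N_G$ for the other factor.

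Apply this to the pieces of $\phi\psi_j$. Their intervals $J\subset I$ have bounded overlap, so $\sum_J\cE(X;J)\lesssim\cE(X;I)$ and
\[
|\bX_F(\phi\psi_j)|\lesssim\Lambda(X)^{n-2}2^{-j\epsilon_F}\cE(X;I)\|\phi\|_I .
\]
Since $\bX_F$ is an integrable function, we can sum over $j$ and obtain both bounds. Thus $\|\bX_F\|_{|F|}\lesssim\Lambda(X)^{n(F)}$. Conversely, the last claim of Lemma~\ref{lem:Q} gives $\Lambda(X)^2\lesssim\sum_i\|\bX_{[ii]}\|_{2\alpha-\gamma}$.
\end{proof}

\begin{thm}[Characterization of geometric Volterra rough paths]\label{thm:geo}
Let $\gamma<\alpha<1$, and let $\bX\in\WG^\alpha$ lie above $X$. The following are equivalent.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=2.2em]
\item $\bX$ is geometric as an element of $\WG^{\alpha'}$ for some $\alpha'\in(\gamma,\alpha]$.
\item $\bX$ is the limit in $\WG^\alpha$ of a bounded sequence of canonical lifts of smooth paths.
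\item $\cE(X;\RR)<\infty$, and there is a finite $\cK$-valued measure $M$ on $[0,1]$ such that, in the sense of distributions,
\[
\lim_{l\to\infty}\chi_l\bX_{[ij]}=M_{ij}\,\delta,\qquad\lim_{l\to\infty}\chi_l\bX_F=0\quad\text{for all other $F$ with }n(F)\ge2 .
\]
\end{enumerate}
The map $\bX\mapsto(X,M)$ is a bijection from the geometric elements of $\WG^\alpha$ onto the pairs of a path and a $\cK$-valued measure on $[0,1]$ that satisfy, for some $C$,
\begin{equation}\label{eq:morrey}
\cE(X;I)+\tr M(I)\le C|I|^{2\alpha-\gamma}\qquad\text{for all intervals }I .
\end{equation}
\end{thm}

\begin{proof}
Clearly (b) implies (a).

\emph{Step 1: {\rm(a)} implies {\rm(c)}.} Let the canonical lifts of $X^l$ converge to $\bX$. They are bounded for some exponent in $(\gamma,\alpha')$, which we use in this step. Then $\Lambda(X^l)$ is bounded, and the second bound in \eqref{eq:en1} passes to the limit. This proves (c) for all forests other than single edges.

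By Fatou's lemma, $\Lambda(X)<\infty$. The paths $Z^l=X^l-X$ have bounded energy and tend to zero uniformly, so $\dot Z^l\to0$ weakly in $H^{-\beta/2}$. Hence
\[
Q(Z^l,Z^l)_{ij}\longrightarrow\bX_{[ij]}-Q(X,X)_{ij}.
\]
The limit is supported on $\Delta$ by Chen's identity, so by Lemma~\ref{lem:diag}(i) it equals $M_{ij}\,\delta$ for a distribution $M$. By Lemma~\ref{lem:Q}, $M(f^2)\in\cK$ for every real test function $f$. Every nonnegative test function is a limit of squares. Since $\cK$ is closed, convex and pointed, $M$ is a $\cK$-valued measure. As $\chi_lQ(X,X)\to0$, we obtain (c).

\emph{Step 2: consequences of {\rm(c)}.} Chen's identity expresses $(1-\chi_l)\bX_F$ through lower levels. So under (c) the pair $(X,M)$ determines $\bX$ by induction. In particular,
\begin{equation}\label{eq:level2}
\bX_{[ij]}=Q(X,X)_{ij}+M_{ij}\,\delta .
\end{equation}
Test the trace against $f\otimes f$, where $f$ is a bump function of width $2|I|$ that equals $1$ on $I$. Lemma~\ref{lem:Q} and the analytic bound give \eqref{eq:morrey}.

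\emph{Step 3: construction.} Let $\mathscr G_R$ be the closure of the set of canonical lifts of smooth paths with $\Lambda\le R$. It is compact by Lemmas~\ref{lem:energy} and~\ref{lem:compact}, and its elements satisfy (b). We show that each pair satisfying \eqref{eq:morrey} comes from an element of $\mathscr G_R$, with $R$ depending only on $C$. Together with Step~2, this completes the proof.

By compactness and \eqref{eq:level2}, we may replace $(X,M)$ by pairs that converge to it, in energy and weakly, and that satisfy \eqref{eq:morrey} with a fixed multiple of $C$. Mollification and an affine change of time make $X$ smooth. If $2\alpha-\gamma>1$, then $M=0$ and we are done. Otherwise, divide $[0,1]$ into short intervals $I_l$ of equal length, and choose $\zeta_l\in C_c^\infty(I_l)$ with $\int\zeta_l^2=1$ and $\zeta_l^2\lesssim|I_l|^{-1}$. Replace $M$ by $\sum_lM(I_l)\zeta_l^2\,dt$. This preserves \eqref{eq:morrey} up to a constant, because $2\alpha-\gamma\le1$. We may therefore assume that
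\[
M=\frac{\Gamma(\beta)}2\re\Big(\ee^{-\ii\pi\beta/2}\sum_{q=1}^dg_qg_q^*\Big)dt,\qquad g_q\in C_c^\infty((0,1);\mathbb C^d).
\]
Put
\[
Z^\mu_t:=\sum_{q=1}^d(q\mu)^{-(1+\gamma)/2}\re\big(g_q(t)\ee^{\ii q\mu t}\big).
\]
Since $\int|\ee^{\ii\mu h}-1|^2|h|^{-2-\gamma}dh$ is a constant multiple of $\mu^{1+\gamma}$, we have
\[
\cE(Z^\mu;I)\lesssim\tr M(I)+\mu^{-1-\gamma}\sum_q\cE(g_q;I).
\]
So $\Lambda(X+Z^\mu)\le R$ for large $\mu$. Moreover, $Z^\mu\to0$ uniformly. On the positive half-line, the Fourier transform of $f\dot Z^\mu$ concentrates at the points $q\mu$. So \eqref{eq:fourier} and Plancherel's theorem give $Q(Z^\mu,Z^\mu)(f\otimes f)\to M(f^2)$. By Step~1, any limit point of the lifts of $X+Z^\mu$ has the pair $(X,M)$.
\end{proof}

\begin{cor}\label{cor:geo}
Every element of $\WG^\alpha$ is geometric if and only if $2\alpha-\gamma>1$. If $X$ is a fractional Brownian motion with Hurst index $\mathsf h\in(\alpha,\frac{1+\gamma}2]$, then almost surely $X$ has lifts in $\WG^\alpha$ and none of them is geometric.
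\end{cor}

\begin{proof}
If $2\alpha-\gamma>1$, every $\alpha$-H\"older path has $\Lambda(X)<\infty$, and its lift is unique by Theorem~\ref{thm:ext}(i). Otherwise, take $c([11])=-1$ and $c=0$ on all other forests. Then $\cR(X,c)$ violates (c), even for smooth $X$. For fractional Brownian motion, lifts exist by Theorem~\ref{thm:ext}(ii). The energy has infinite expectation. By the zero--one law and Fernique's theorem for Gaussian measures, it is infinite almost surely.
\end{proof}

\begin{rem}
Theorem~\ref{thm:geo} can be read without reference to Definition~\ref{def:wg}. Suppose that the integrals \eqref{eq:gvsig} of some smooth paths satisfy \eqref{eq:AFT} uniformly. For one of these paths put $z(r)=\sum_i\langle\bX^t_{sr},[ii]\rangle$. By \eqref{eq:energy} for the path stopped outside $[s,t]$,
\[
\cE(X;(s,t))\lesssim\int_s^t(t-r)^\gamma\,dz(r)=\gamma\int_s^t(t-r)^{\gamma-1}z(r)\,dr\lesssim(t-s)^{2\alpha-\gamma}.
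\]
So the lifts are bounded. The pointwise limits of such sequences are therefore exactly the signatures of the rough paths described in Theorem~\ref{thm:geo}.
\end{rem}

\section{Approximation by renormalized smooth paths}

In this section the weights are arbitrary. By Lemma~\ref{lem:comp}, two rough paths that are close below level $n$ differ at level $n$ essentially by a $\fg_n$-valued function of time. We produce this function by a resonance of $n$ waves. The waves also create divergent terms at lower levels, and we are only allowed to subtract constants. For this reason we keep the amplitudes fixed and put all the time dependence into one phase.

\subsection{The symbols of ordered forests}

Fix $n\ge2$. For an ordered forest $H$ on $\{1,\dots,n\}$, with any total order, we regard $k_H$ as a function on $\RR^n/\Delta\cong\{r_1=0\}$. Let $\Omega$ be the set of $\omega\in\RR^n$ with $\sum_j\omega_j=0$ and $\omega(S):=\sum_{j\in S}\omega_j\ne0$ for all $\emptyset\ne S\subsetneq\{1,\dots,n\}$. We call $\omega\in\Omega$ \emph{generic} if it is rational and the only $\nu\in\mathbb Z^n$ with $\sum_j|\nu_j|\le n$ and $\nu\cdot\omega=0$ are $0$ and $\pm\one$. Generic points are dense in $\Omega$.

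\begin{lem}\label{lem:symbol}
Let $\Phi\in C_c^\infty(\RR^n/\Delta)$ with $\Phi(0)=1$. The limit
\[
\hat k_H(\omega):=\lim_{\varepsilon\to0}\int_{\RR^n/\Delta}k_H(r)\,\ee^{\ii\omega\cdot r}\,\Phi(\varepsilon r)\,dr
\]
exists locally uniformly on $\Omega$ and does not depend on $\Phi$.
\end{lem}

\begin{proof}
Use the gaps $x_1,\dots,x_{n-1}>0$ between consecutive coordinates as variables. Then $\omega\cdot r=-\sum_j\omega(S_j)x_j$, where the $S_j$ are the initial segments of $H$. Uniformly in $\varepsilon$,
\[
|\partial_x^\mu(k_H\,\Phi(\varepsilon\,\cdot))|\lesssim\prod_jx_j^{-\mu_j}(1+x_j^{-\gamma}).
\]
Split each variable smoothly into the ranges $x_j\le2$ and $x_j\ge1$, and integrate by parts twice in each variable of the second kind. Dominated convergence then applies.
\end{proof}

For $w\in\cA^n$, $0\le e<n$ and $\omega\in\Omega$, define a complex linear form $\sm=\sm_{w,e,\omega}$ on $\cL$ as follows. If $F$ has $e$ edges, then $\sm(F):=\sum_H\hat k_H(\omega)$, where $H$ runs over the ordered forests on $\{1,\dots,n\}$ that have decoration $w$ and are isomorphic to $F$. Otherwise $\sm(F):=0$. The next lemma plays the role that Ree's theorem \cite{Ree} has for words.

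\begin{lem}[Symbols detect everything except shuffles]\label{lem:ree}
Let $\ell\in\cL$ be a combination of forests with the content of $w$ and with $e$ edges. If $\sm_{w,e,\omega}(\ell)=0$ for all generic $\omega$, then $\ell$ is a linear combination of shuffle products.
\end{lem}

\begin{proof}
Let $H$ run over the ordered forests on $\{1,\dots,n\}$ with decoration $w$, and let $\mathscr V$ be the span of the functions $k_H$.

These functions are linearly independent. Indeed, different orders have disjoint supports, so we may assume $r_1<\dots<r_n$. The variable $r_1$ enters $k_H$ through exactly one of the factors
\[
1,\quad(r_2-r_1)^{-\gamma},\quad\dots,\quad(r_n-r_1)^{-\gamma}.
\]
As functions of $r_1$ these are independent, because their analytic continuations have different singularities. Independence follows by induction on $n$.

Put $f=\sum_H\ell_Hk_H$, where $\ell_H$ is the coefficient in $\ell$ of the class of $H$. This is a tempered distribution on $\RR^n/\Delta$. By Lemma~\ref{lem:symbol} and the hypothesis, its Fourier transform vanishes on $\Omega$. It is thus supported on the hyperplanes $\{\omega(S)=0\}$. It has finite order, so there is an $N$ such that multiplication by $\prod_S(\ee^{\ii h_S\omega(S)}-1)^N$ annihilates it for all real numbers $h_S$. Let $\mathsf s^S_hg(r):=g(r-h1_S)$. We obtain
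\begin{equation}\label{eq:diff}
\prod_S(\mathsf s^S_{h_S}-1)^Nf=0\qquad\text{almost everywhere.}
\end{equation}

As $h\to+\infty$, the function $\mathsf s^S_hk_H$ converges almost everywhere. If $S$ is an initial segment of $H$ and no edge leaves it, the limit is
\[
k_{H|S}\otimes k_{H|S^c}=\sum_{H'\in\Sh(H|S,\,H|S^c)}k_{H'}.
\]
Otherwise the limit is zero, since $k$ vanishes at infinity. This defines a linear map $P_S:\mathscr V\to\mathscr V$, and $(\mathsf s^S_h-1)^Ng\to(-1)^N(1-P_S)g$ for $g\in\mathscr V$. Enumerate the sets as $S_1,\dots,S_q$, and let $h_{S_1},h_{S_2},\dots$ tend to infinity one after the other in \eqref{eq:diff}. This gives
\[
(1-P_{S_q})\cdots(1-P_{S_1})f=0 .
\]
Hence $f\in\sum_SP_S\mathscr V$. By linear independence, the formal sum $\sum_H\ell_HH$ is a combination of sums over sets $\Sh(G,G')$. When we forget the labels, this formal sum becomes a positive multiple of $\ell$.
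\end{proof}

\subsection{Oscillations with a modulated phase}

Let $\varrho_{n,e}$ be defined like $\varrho_n$, except that at level $n$ only forests with at most $e$ edges are used.

\begin{lem}[Resonance]\label{lem:osc}
Let $n\ge2$, $0\le e<n$ and $w\in\cA^n$ satisfy $\sum_j\alpha_{w_j}-\gamma e\le1$. Let $\omega$ be generic and $\sm=\sm_{w,e,\omega}$. Then the real and imaginary parts of $\sm$ lie in $\fg_{n,e}$.

Moreover, let $Y$ be Lipschitz, let $c\in\fg^{\rm ev}$, and let $z:[0,1]\to\mathbb C$ be a step function of constant modulus $R>0$. There are Lipschitz paths $Y^\varepsilon$ and constants $c^\varepsilon\in\fg^{\rm ev}$ such that
\[
\varrho_{n,e}\Big(\cR(Y^\varepsilon,c^\varepsilon),\ \cR\big(\dot Y+c1_{[0,1]}+2\re(z\,\sm)\big)\Big)\longrightarrow0\qquad\text{as }\varepsilon\to0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: the periodic problem.} Choose $\mu_j\in[\alpha_{w_j},1]$ with $\sum_j\mu_j-\gamma e=1$. For a number $z$ with $|z|=R$, define on the whole line
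\[
u^{\varepsilon,z}_t:=2\sum_{j=1}^n\varepsilon^{\mu_j-1}\re\big(z_j\ee^{\ii\omega_jt/\varepsilon}\big)\,\mathbf e_{w_j},\qquad z_1=z,\quad z_2=\dots=z_n=1,
\]
where $(\mathbf e_i)$ is the basis of $\RR^d$. This function has a period $L$ that is a fixed multiple of $\varepsilon$. We construct $c^\varepsilon\in\fg^{\rm ev}$, independent of $z$, such that
\begin{equation}\label{eq:csize}
c^\varepsilon(G)=o(\varepsilon^{\theta(G)-1})\qquad\text{for }G\in\cN,
\end{equation}
and such that $D^z_F:=\cR(c^\varepsilon+u^{\varepsilon,z})_F-\cR(c)_F$ satisfies
\begin{equation}\label{eq:goal}
\|D^z_F-2\re(z\,\sm(F))\,\delta\|_{\theta(F)}\to0
\end{equation}
for all forests that enter $\varrho_{n,e}$. All terms $o(1)$ are uniform in $z$.

Let $1\le q\le n$, and suppose that this has been done below level $q$. For the moment, put $c^\varepsilon=c$ at the other levels. Let $n(F)=q$. Since $\sm$ vanishes below level $n$, Lemma~\ref{lem:comp} gives
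\[
\|D^z_F-\dot A^z(F)\,\delta\|_{\theta(F)}=o(1),
\]
where $\dot A^z$ is $L$-periodic with values in $\fg_q$.

On intervals of length at most $2L$, every factor of the products in \eqref{eq:Rbound} is $o(1)$. This follows from \eqref{eq:csize} and from $\mu_j\ge\alpha_{w_j}$. By Lemma~\ref{lem:diag}(i),
\[
|A^z_t(F)-A^z_s(F)|\le o(1)|t-s|^{\theta(F)}\qquad\text{for }|t-s|\le L .
\]
So the mean slope $b^z:=(A^z_L-A^z_0)/L\in\fg_q$ satisfies the bound \eqref{eq:csize}. The function $A^z_t(F)-tb^z(F)$ is periodic, and its H\"older seminorm on the whole line is $o(1)$. Hence
\begin{equation}\label{eq:const}
\|D^z_F-b^z(F)\,\delta\|_{\theta(F)}=o(1).
\end{equation}

\emph{Step 2: dependence on the phase.} Fix $\phi_0\in C_c^\infty((0,1)^q)$ with $\int\phi_0^\Delta=1$, and put
\[
\Av(D):=\frac1L\int_0^LD\big(\phi_0(\cdot-h\one)\big)\,dh .
\]
By \eqref{eq:const}, $b^z(F)=\Av(D^z_F)+o(1)$. Expand each wave in \eqref{eq:R} into two exponentials. Translation by $h\one$ multiplies each resulting term by $\ee^{\ii h\,\nu\cdot\omega/\varepsilon}$, where $\nu_j$ is the signed number of uses of the $j$-th wave. We have $\sum_j|\nu_j|\le q$. Since $\omega$ is generic, only $\nu=0$ and $\nu=\pm\one$ survive the average.

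In a term with $\nu=0$, the factors $z$ and $\bar z$ occur equally often. The total contribution $v^\varepsilon(F)$ of these terms therefore does not depend on $z$. Such a term uses each wave an even number of times, and its other blocks are even. So $v^\varepsilon(F)=0$ unless $F$ is even.

The terms with $\nu=\pm\one$ occur only if $q=n$ and each wave is used exactly once. Put $\Phi(r)=\int\phi_0(r+h\one)\,dh$. After the substitution $r\mapsto\varepsilon r$ on $\RR^n/\Delta$, they contribute
\[
2\re\Big(z\,\varepsilon^{\gamma(e-e(F))}\sum_H\int_{\RR^n/\Delta}k_H(r)\,\ee^{\ii\omega\cdot r}\,\Phi(\varepsilon r)\,dr\Big),
\]
where $H$ runs over the forests on $\{1,\dots,n\}$ with decoration $w$ that are isomorphic to $F$. Here we used
\[
\sum_j(\mu_j-1)+(n-1)-\gamma e(F)=\gamma(e-e(F)).
\]
For $e(F)\le e$, this contribution tends to $2\re(z\,\sm(F))$ by Lemma~\ref{lem:symbol}.

We conclude that, for the forests at level $q$ that enter $\varrho_{n,e}$,
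\[
b^z(F)=v^\varepsilon(F)+2\re(z\,\sm(F))+o(1).
\]
Now subtract from level $q$ of $c^\varepsilon$ the component of $\frac12(b^R+b^{-R})$ in $\fg^{\rm ev}$. By \eqref{eq:add} and \eqref{eq:const}, both \eqref{eq:csize} and \eqref{eq:goal} hold at level $q$. This completes the induction. For $q=n$, the form $\re(z\,\sm)$ is the limit of the components of $\frac14(b^z-b^{-z})$ in $\fg_{n,e}$, which proves the first assertion.

\emph{Step 3: gluing.} Let $z$ be a step function. On $[0,1]$ put
\[
a^\varepsilon_t:=c^\varepsilon+u^{\varepsilon,z(t)}_t,\qquad a_t:=c+2\re(z(t)\,\sm).
\]
The points $0$, $1$ and the jumps of $z$ cut $\RR$ into finitely many open intervals $J$. On $J^{n(F)}$, the distribution \eqref{eq:R} depends only on the restriction of the data to $J$. So \eqref{eq:goal} and \eqref{eq:add} give $\|\cR(a^\varepsilon)_F-\cR(a)_F\|_{\theta(F),J}\to0$. Apply \eqref{eq:offdiff}, and Lemma~\ref{lem:diag}(iii) at each cut point. Induction on $n(F)$ gives $\varrho_{n,e}(\cR(a^\varepsilon),\cR(a))\to0$.

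Finally, adjoin a copy of weight one of each letter, and let it carry $b=\dot Y$. By multilinearity, $\cR(a^\varepsilon+\dot Y)_F$ is the sum of the $\cR(a^\varepsilon+b)_{F'}$ over all ways $F'$ of replacing some letters of $F$ by their copies. Since $\theta(F')\ge\theta(F)$, Lemma~\ref{lem:lip} gives $\varrho_{n,e}(\cR(a^\varepsilon+\dot Y),\cR(a+\dot Y))\to0$. This is the claim, with $\dot Y^\varepsilon_t=\dot Y_t+u^{\varepsilon,z(t)}_t$.
\end{proof}

\subsection{The approximation theorem}

We can now state and prove the analogue of the Friz--Victoir theorem.

\begin{thm}[Density of renormalized smooth paths]\label{thm:main}
Let $0<\gamma<1$, and let the weights lie in $(\gamma,1]$. For every $\bX\in\WG^\alpha$ there are smooth paths $X^l$ and constants $c^l\in\fg^{\rm ev}$ such that
\[
\cR(X^l,c^l)\longrightarrow\bX\qquad\text{in }\WG^\alpha .
\]
\end{thm}

\begin{proof}
Let $\mathscr C$ be the set of lifts $\cR(Y,c)$ with $Y$ Lipschitz and $c\in\fg^{\rm ev}$. If smooth functions converge to $\dot Y$ boundedly and almost everywhere, the corresponding lifts are bounded and converge as distributions. They then converge in $\WG^\alpha$ by Lemma~\ref{lem:compact}. It is therefore enough to show, for each small $\sigma$, that $\mathscr C$ is dense for every $\varrho_{n,e}$. We use induction on $(n,e)$ in lexicographic order. The case $n=1$ is Lemma~\ref{lem:comp} with $\bY=0$.

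Let $n\ge2$. By Lemmas~\ref{lem:ree} and~\ref{lem:osc} and duality, the real and imaginary parts of the forms $\sm_{w,e,\omega}$ in Lemma~\ref{lem:osc} span $\fg_{n,e}$. Every complex step function is the sum of two step functions of constant modulus. Hence every step function $f:[0,1]\to\fg_{n,e}$ is a finite sum of functions $2\re(z\,\sm)$ of the kind treated in Lemma~\ref{lem:osc}.

By \eqref{eq:add}, adding the same $\fg_{n,e}$-valued function to two data does not change the $\varrho_{n,e}$-distance between their lifts. Repeated use of Lemma~\ref{lem:osc} therefore shows that $\cR(\dot Y+c1_{[0,1]}+f)$ is a $\varrho_{n,e}$-limit of elements of $\mathscr C$, for all $\cR(Y,c)\in\mathscr C$ and all such $f$.

Let $0<\eta\le1$. By induction, there is $\cR(Y,c)\in\mathscr C$ within $\eta$ of $\bX$ on all forests that precede $(n,e)$. Apply Lemma~\ref{lem:comp} to these two rough paths, and let $f$ be the component in $\fg_{n,e}$ of the step function $\dot A$. Then
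\[
\varrho_{n,e}\big(\bX,\ \cR(\dot Y+c1_{[0,1]}+f)\big)\le C\eta,
\]
where $C$ does not depend on $\eta$. This completes the induction.
\end{proof}

\section{The number of counterterms}

In this section all weights of $\cA$ equal $\alpha$, and $2\alpha-\gamma\le1$. We first show that the full signature needs counterterms of high order. We then restrict to the trees of \cite{HTW,BK}, for which one counterterm is enough.

\subsection{The full signature}

For even $q$, let $F_q$ be the forest with $q$ vertices, all with letter $1$, and with a single edge from the first vertex to the last.

\begin{prop}[Every even order can be needed]\label{prop:even}
Let $q$ be even with $q\alpha-\gamma<1$. There is $\bX\in\WG^\alpha$ such that $c^l(F_q)\to-\infty$ whenever $\cR(X^l,c^l)\to\bX$ with Lipschitz paths $X^l$ and constants $c^l\in\fg$.
\end{prop}

\begin{proof}
Level one of $c^l$ can be absorbed into $X^l$. A proper interval of $F_q$ with at least two vertices is a multiple of a shuffle power of the letter $1$, so $c^l$ vanishes on it. The computation that gave \eqref{eq:energy} now gives
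\[
\cR(X^l,c^l)_{F_q}(1)=c^l(F_q)+\frac{\gamma(1+\gamma)}{q!}\iint_{s<t}\frac{|X^{l,1}_t-X^{l,1}_s|^q}{(t-s)^{2+\gamma}}\,ds\,dt .
\]
The left side converges. Let $\bX$ be a lift of a typical fractional Brownian path with $\alpha<\mathsf h\le(1+\gamma)/q$. As in Corollary~\ref{cor:geo}, the integral is infinite for this path. Fatou's lemma gives the claim.
\end{proof}

The hypothesis holds for any given $q$ once $\gamma<\alpha$ are small enough.

\subsection{Restriction to rooted trees}

Let $T$ be a decorated rooted tree, without a total order. Put $\bX_T:=\sum_H\bX_H$ and $a(T):=\sum_Ha(H)$, where $H$ runs over the total orders that make $T$ an ordered forest. These are the components in which the kernel tree and the differential tree have the same shape, see \cite[Section 6.1]{AFT}.

When \eqref{eq:R} is summed over all orders, a disconnected block produces a shuffle product and drops out. Hence
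\begin{equation}\label{eq:tree}
\cR(a)_T(\phi)=\sum_\pi\int_{\RR^\pi}\phi_\pi(s)\prod_{B\in\pi}a_{s_B}(T|B)\prod_{B\text{ not the root of }T/\pi}k(s_{p(B)}-s_B)\,ds .
\end{equation}
Here $\pi$ runs over the partitions of $T$ into subtrees, $T/\pi$ is the contracted tree, and $\phi_\pi$ is $\phi$ evaluated at $r_v=s_B$ for $v\in B$. So the tree components depend only on the values $a(T)$.

Every function on the trees with $|T|\le1$ comes from an element of $\fg$: divide its value equally among the orders of $T$, and assign zero to disconnected forests. Let $\Id\in\fg$ take the value $1$ on each $[ii]$ and $0$ on all other forests. In the tree expansion of \eqref{eq:volterra}, the counterterm $-\lambda\,\Id$ corresponds to the drift $-\lambda\sum_iDV_i\,V_i$.

\begin{thm}[One counterterm suffices for rooted trees]\label{thm:one}
For every $\bX\in\WG^\alpha$ there are smooth paths $X^l$ and numbers $\lambda_l\ge0$ such that
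\[
\|\cR(X^l,-\lambda_l\Id)_T-\bX_T\|_\theta\longrightarrow0\qquad\text{for all rooted trees $T$ and all }0<\theta<|T| .
\]
\end{thm}

\begin{proof}
Call a bounded function $a$ on $[0,1]$ \emph{attainable} if the conclusion holds for $\bX=\cR(a)$. By Theorem~\ref{thm:main}, it is enough to show that every $a$ is attainable.

\emph{Step 1: grafting.} Let $\mathscr P_n$ be the space of functions on rooted trees with $n$ vertices. For a vertex $v$ other than the root, let $T_v$ be the subtree formed by $v$ and its descendants. Put
\[
(x\triangleright y)(T):=\sum_vx(T_v)\,y(T\setminus T_v).
\]
If a tree is identified with its indicator multiplied by its number of automorphisms, this is the grafting product. By the theorem of Chapoton and Livernet \cite{CL}, $\bigoplus_n\mathscr P_n$ is the free pre-Lie algebra generated by $\mathscr P_1$. In particular, $\mathscr P_n$ is spanned by products for $n\ge2$, and
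\[
x\triangleright(y\triangleright z)=(x\triangleright y-y\triangleright x)\triangleright z+y\triangleright(x\triangleright z).
\]
It follows that, for $n\ge3$, the space $\mathscr P_n$ is spanned by products of two homogeneous elements of \emph{different} degrees. Indeed, if both factors have degree $n/2\ge2$, write the second as a sum of products $y\triangleright z$ and apply the identity. Both $y$ and $z$ have degree less than $n/2$.

\emph{Step 2: substitution.} Let $\cA'$ be another weighted alphabet, and choose $x_j\in\mathscr P_{n_j}$ for $j\in\cA'$. For a function $a$ on $\cA'$-decorated trees, put
\[
(\Psi a)(T):=\sum_{\pi,\iota}a(T/\pi,\iota)\prod_{B\in\pi}x_{\iota(B)}(T|B),
\]
where $\iota$ runs over the $\cA'$-decorations of $T/\pi$. This linear map sends the indicator of the letter $j$ to $x_j$, and the indicator of $[jj']$ to $x_j\triangleright x_{j'}$. By \eqref{eq:tree},
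\[
\cR(\Psi a)_T(\phi)=\sum_{\pi,\iota}\prod_{B\in\pi}x_{\iota(B)}(T|B)\ \cR(a)_{(T/\pi,\iota)}(\phi_\pi),
\]
since both sides are the same sum over pairs of nested partitions. Suppose that $\alpha_j-\gamma\ge n_j\rho-\epsilon$ for all $j$. Then $|(T/\pi,\iota)|\ge|T|-\epsilon n(T)$ in every nonzero term. So convergence of $\cR(a^l)$ to $\cR(a)$ implies convergence of $\cR(\Psi a^l)_T$ to $\cR(\Psi a)_T$ for $\theta<|T|-\epsilon n(T)$.

The same holds after adding a fixed bounded function $b$ on the trees with $|T|\le1$ to both $\Psi a^l$ and $\Psi a$. To see this, adjoin one letter of weight one for each such tree, let it carry $b(T)$, and substitute the indicator of $T$ for it. Then apply Lemma~\ref{lem:lip}.

\emph{Step 3: two levels.} Let $a$ be supported on trees with at most two vertices. Since $\Id$ is interior to $\cK$, there is $\lambda\ge0$ such that the matrix $(a_t([ij])+\lambda\delta_{ij})_{ij}$ lies in $\cK$ for all $t\in[0,1]$. Put $a'=a+\lambda\,\Id\,1_{[0,1]}$. By dominated convergence, $\chi_l\cR(a')_F\to a'(F)\,\delta$. So Theorem~\ref{thm:geo} shows that $\cR(a')$ is a limit of canonical lifts of smooth paths. Step~2, with the identity substitution and $b=-\lambda\,\Id\,1_{[0,1]}$, shows that $a$ is attainable.

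\emph{Step 4: higher levels.} Let $n\ge3$ with $n\rho\le\beta$, and suppose that all functions supported below level $n$ are attainable. By Step~1, a function supported on the levels up to $n$ is obtained from such a function by adding finitely many terms $f(t)\,x\triangleright y$ or $f(t)\,y\triangleright x$. Here $f$ is bounded, $x\in\mathscr P_{n_x}$, $y\in\mathscr P_{n_y}$, $n_x<n_y$ and $n_x+n_y=n$. We remove these terms one at a time. It suffices to approximate $b+f\,x\triangleright y$, in the sense of the tree components of $\cR$, by functions $b+b^l$ with $b^l$ supported below level $n$. The product $y\triangleright x$ is treated in the same way.

For small $\epsilon>0$, take the alphabet $\{\mathsf x,\mathsf y\}$ with weights
\[
\alpha_{\mathsf x}=\gamma+\beta\frac{n_x}n+\epsilon,\qquad\alpha_{\mathsf y}=\gamma+\beta\frac{n_y}n-\epsilon,
\]
and substitute $x$ for $\mathsf x$ and $y$ for $\mathsf y$. The hypothesis of Step~2 holds because $n\rho\le\beta$. Since $|[\mathsf{xy}]|=1$, Theorem~\ref{thm:main} provides smooth paths $Y^l$ and even constants $c^l$ with
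\[
\cR(Y^l,c^l)\longrightarrow\cR(f\,1_{[\mathsf{xy}]}).
\]
A tree on which $c^l$ does not vanish is even and satisfies $\sum_v(\alpha_{w(v)}-\gamma)\le\beta$. It contains no letter $\mathsf y$, because $2(\alpha_{\mathsf y}-\gamma)>\beta$. If it has $j$ vertices, then $jn_x<n$, because $\alpha_{\mathsf x}-\gamma>\beta n_x/n$. Hence $b^l:=\Psi(\dot Y^l+c^l1_{[0,1]})$ is supported below level $n$. By Step~2,
\[
\|\cR(b+b^l)_T-\cR(b+f\,x\triangleright y)_T\|_\theta\to0\qquad\text{for }\theta<|T|-\epsilon n(T).
\]
Since $\epsilon$ is arbitrarily small, this completes the induction.
\end{proof}

\end{document}
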